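\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{How Many Menus Does It Take to Refute Minimal Compromise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the minimal compromise model of V\'{a}zquez Corte (2020), a weak order
draws up a shortlist and a linear order vetoes one of its members. I study
how many menus the conditions in a characterization of this model must
compare at once. If all menus are observed and there are at least four
alternatives, the answer is three. If there are $n$ alternatives and up to
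$m$ menus are unobserved, it is $\ell^{2}/2-\Theta(\ell^{3/2})$, where
$\ell=\min\{n,\lfloor\log_{2}(m+1)\rfloor\}$. I then let the vetoing order
have ties, so that it removes all of its worst shortlisted alternatives
unless none would remain. If its indifference classes have at most $t$
members, for fixed $t$, the answer is $\Theta(\ell^{t+1})$. If ties are
unrestricted, it is $2^{\Theta(\ell)}$. All lower bounds come from explicit
examples.

\noindent \textbf{J.E.L. codes:} D01.
\end{abstract}

\section{Introduction}

A rational decision maker (DM) is easy to test. If her choices from all menus
are known, any failure of rationality shows up in two of them. If only some
are known, the analyst must look for revealed preference cycles, as in
Richter (1966). With $n$ alternatives, such a cycle never needs more than $n$
menus.

Models with two preferences are usually characterized on the assumption that
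every menu is observed. This is so in Manzini and Mariotti (2007), Horan
(2016) and Bhardwaj and Manocha (2021). It is also so in V\'{a}zquez Corte
(2020), whose DM shortlists her best alternatives in a weak order and, if
there are several, discards the one that a linear order ranks last. He
characterizes this \emph{minimal compromise} by five conditions. He also
proposes, as a topic for further work, that the second preference be allowed
to have ties and hence to veto several alternatives.

In this work I ask how far that characterization can be improved in three
respects: by using shorter conditions, by allowing unobserved menus, and by
allowing ties. All three questions concern one quantity, the number of menus
that may be needed to prove that the data contradict the model. On complete
data and without ties, this number is three.\footnote{Condition 2 of
V\'{a}zquez Corte (2020) compares up to five menus. His Condition 5, as
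stated, compares arbitrarily many.} My main result allows up to $m$ menus to
be missing. With $\ell=\min\{n,\lfloor\log_{2}(m+1)\rfloor\}$, the worst case
is as follows.
\begin{equation*}
\begin{tabular}{ll}
Second preference & Menus needed \\ \hline
linear order & $\ell^{2}/2-\Theta(\ell^{3/2})$ \\
indifference classes of size at most $t$ ($t$ fixed) & $\Theta(\ell^{t+1})$ \\
any weak order & $2^{\Theta(\ell)}$
\end{tabular}
\end{equation*}
Throughout, nothing is vetoed if the whole shortlist is tied in the second
preference.

On arbitrary domains $\ell=n$. So a single veto raises the length of the
conditions from $n$ to about $n^{2}/2$, and the proposed generalization makes
it exponential. The table also gives bounds which do not depend on $n$. The
original model survives the loss of $m$ menus with conditions of length about
$\frac{1}{2}(\log_{2}m)^{2}$, while the generalization can require length of
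order at least $m^{1/3}$.

The closest work on incomplete data is de Clippel and Rozen (2021), whose
notion of consistency I adopt. They show that some theories of bounded
rationality can be tested much as rationality is, and that others are
computationally hard to test. Caradonna (2020) studies the domains on which
the weak axiom suffices for rationality. My bounds concern the size of the
evidence against a model, and they use no assumption from complexity theory.
I know of no earlier bounds for minimal compromise on incomplete data.

Two ideas in the proofs are borrowed. Building an order one extreme layer at
a time (Lemma \ref{top}) is the method of de Clippel and Rozen (2021) and of
Bodirsky and K\'{a}ra (2010). Discarding constraints that are linearly
dependent as polynomials, which is one step in Lemmas \ref{poly} and
\ref{system}, follows Jansen and Pieterse (2019).

\section{Interpretation}

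Think of a hiring committee which sends its favorite applicants to a dean.
The dean strikes the name she likes least, unless there is only one, and the
others are interviewed. An outsider sees who applied and who was interviewed.
She does not see whether a rejected applicant was dropped by the committee or
struck by the dean.

If two or more applicants were interviewed, she knows that \emph{exactly one}
rejected applicant was on the committee's list. This is a linear equation,
and few such equations can be independent. If the dean can be indifferent,
the outsider knows less: either \emph{at least one} rejected applicant was on
the list, or the dean was indifferent among all those interviewed. Very many
statements of this kind may be needed before they contradict each other.

\section{Model}

Let $X$ be a set of $n$ alternatives. A \emph{menu} is a nonempty subset of
$X$, and a \emph{weak order} is a complete and transitive relation. For a
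weak order $L$, I write $\succ_{L}$ and $\sim_{L}$ for its strict and
symmetric parts, and $\max(M,L)$ and $\min(M,L)$ for the sets of best and
worst members of $M$. A set is \emph{tied} if its members are all
$L$-indifferent. Let
\begin{equation*}
v_{L}(M)=
\begin{cases}
M & \text{if $M$ is tied,} \\
M\setminus\min(M,L) & \text{otherwise.}
\end{cases}
\end{equation*}

A \emph{data set} consists of a family $\D$ of \emph{observed} menus and a
nonempty set $c(A)\subseteq A$ for each $A\in\D$. The other menus are
\emph{missing}. I write $Z(A)=A\setminus c(A)$ for the rejected alternatives.

\begin{definition}
\upshape Fix $t\in\{1,2,\dots\}\cup\{\infty\}$. A family $\F\subseteq\D$ is
\emph{consistent} if there are weak orders $R$ and $L$ on $X$ such that every
indifference class of $L$ has at most $t$ members and
\begin{equation*}
c(A)=v_{L}(\max(A,R))\quad\text{for all }A\in\F.
\end{equation*}
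In this case $(R,L)$ \emph{explains} $\F$. A family which is not consistent
is a \emph{refutation}.
\end{definition}

The set $\max(A,R)$ is the \emph{shortlist}. The case $t=1$ is the minimal
compromise model. Whatever $t$ is, a chosen alternative is $R$-maximal in its
menu.

\begin{definition}
\upshape Consider the inconsistent data sets with $n$ alternatives and at
most $m$ missing menus, and take a smallest refutation in each. The largest
number of menus in these refutations is $h_{t}(n,m)$.
\end{definition}

This number governs all possible characterizations. Say that a \emph{$k$-menu
condition} is any rule which forbids certain patterns, each consisting of at
most $k$ menus and the choices from them.

\begin{lemma}\label{axioms}
Some list of $k$-menu conditions characterizes consistency among the data
sets on $X$ with at most $m$ missing menus if and only if $k\geq h_{t}(n,m)$.
\end{lemma}

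\begin{proof}
If $k\geq h_{t}(n,m)$, forbid all refutations with at most $k$ menus.
Conversely, take such a list. No forbidden pattern is explained by a pair
$(R,L)$, since the complete data set generated by that pair would violate the
list. Every inconsistent data set under consideration contains a forbidden
pattern, and hence a refutation with at most $k$ menus.
\end{proof}

\begin{lemma}\label{pad}
The number $h_{t}(n,m)$ is nondecreasing in $n$.
\end{lemma}

\begin{proof}
Add a new alternative to a data set. Observe every menu which contains it,
and let it be the only choice there. The missing menus are unchanged. A
family is consistent if and only if its old menus are, because the new
alternative can be put alone at the top of $R$ and of $L$.
\end{proof}

My first example shows that, even on complete data, no conditions on two
menus characterize minimal compromise.

\begin{example}\label{four}
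\upshape Let $t=1$ and $X=\{1,2,3,4\}$. Let $c(X)=\{1,2\}$, and choose the
smallest number from every other menu. The choice from $X$ makes $\{1,2,3\}$
or $\{1,2,4\}$ an indifference class of $R$. Two alternatives should then be
chosen from that triple, so the data are inconsistent.

Yet any two menus are consistent. Let $L$ prefer smaller numbers. Taking
$R=L$ explains every menu except $X$. Taking $\{1,2,3\}$ as the top class of
$R$ explains every menu except $\{1,2,3\}$. Taking $\{1,2,4\}$ as the top
class explains both $X$ and $\{1,2,3\}$. $\blacktriangle$
\end{example}

\section{Revelation of Preferences}

In this section I show that a refutation only has to rule out the possible
top classes of $R$ in one set, and that a few menus reveal a good deal about
that class. Fix a data set with at most $m$ missing menus, and let
\begin{equation*}
s=\lfloor\log_{2}(m+1)\rfloor+1.
\end{equation*}
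Among any $2^{s}$ menus, one is observed. This has the following consequence.
\bigskip

\noindent\textbf{Fact 1:} Every set $B\subseteq X$ has a subset $S$, observed
or empty, with $|B\setminus S|\leq s$.\bigskip

Indeed, if $|B|\leq s$ take $S=\varnothing$. Otherwise, deleting the subsets
of a fixed $s$-element part of $B$ gives $2^{s}$ menus.

A \emph{candidate in $Y$} is a pair $(K,L)$, where
$\varnothing\neq K\subseteq Y$ and $L$ is a weak order on $K$ with classes of
size at most $t$. It \emph{fits} an observed menu $A$ if
$A\cap K=\varnothing$ or $v_{L}(A\cap K)=c(A)$. The definition of $v_{L}$
gives:\bigskip

\noindent\textbf{Fact 2:} Suppose $A$ meets $K$. Then $(K,L)$ fits $A$ if and
only if $c(A)\subseteq K$ and one of the following holds:

(i) $K\cap Z(A)$ is nonempty, tied, and strictly below every member of $c(A)$;

(ii) $K\cap Z(A)$ is empty and $c(A)$ is tied.\bigskip

Let $\D_{Y}$ be the family of observed subsets of a nonempty set $Y$. A
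family $\F\subseteq\D_{Y}$ \emph{blocks} $Y$ if no candidate in $Y$ fits all
its members.

\begin{lemma}\label{top}
A family which blocks some set is a refutation. If the data are inconsistent,
then $\D_{Y}$ blocks $Y$ for some $Y$.
\end{lemma}

\begin{proof}
If $(R,L)$ explains $\F\subseteq\D_{Y}$, then $K=\max(Y,R)$, with the
restriction of $L$, fits all of $\F$. This proves the first claim.

For the second, let $\F$ be a smallest refutation and $Y$ its union. Suppose
a candidate $(K,L)$ in $Y$ fits all of $\F$. The members of $\F$ which are
disjoint from $K$ form a proper subfamily, so some $(R',L')$ explains them.
Move $K$ above all other alternatives in both orders. Make it a single class
of $R'$, and order it by $L$ within $L'$. The new pair explains $\F$, a
contradiction.
\end{proof}

Two menus determine the top class up to a few alternatives.

\begin{lemma}\label{two}
For every $Y$ there are at most two menus in $\D_{Y}$, and disjoint sets
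$C,C',F\subseteq Y$ with $|F|\leq 2s$, such that every candidate in $Y$
fitting these menus has $K\setminus F\in\{\varnothing,C,C\cup C'\}$. If $t$
is finite, the same holds with $C'=\varnothing$ and $|F|\leq 2s+t$.
\end{lemma}

\begin{proof}
Put $c(\varnothing)=\varnothing$. Apply Fact 1 to $Y$ to get $A$, and to
$Z(A)$ to get $S$. Let $C=c(A)$, $C'=c(S)$ and
$F=(Y\setminus A)\cup(Z(A)\setminus S)$, so that $Y\setminus F=C\cup S$.
Suppose $(K,L)$ fits $A$ and $S$. If $K$ misses $A$, then $K\subseteq F$.
Otherwise $C\subseteq K$ and $K\cap S$ is tied, by Fact 2. So $K\cap S$ is
either empty or equal to $v_{L}(K\cap S)=C'$.

Let $t$ be finite. If $|C'|>t$, the last case cannot occur. If $|C'|\leq t$,
add $C'$ to $F$.
\end{proof}

Once $K$ is known, it is cheap to rule out every $L$.

\begin{lemma}\label{kill}
Suppose $\D_{Y}$ blocks $Y$, and fix a nonempty $K\subseteq Y$. There is a
subfamily of $\D_{Y}$ which no candidate $(K,L)$ fits entirely. It has at
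most $s+3$ menus if $t=\infty$, and at most $\max\{s+3,t\}$ otherwise.
\end{lemma}

\begin{proof}
If some $A\in\D_{Y}$ meets $K$ and $c(A)\not\subseteq K$, that menu suffices.
Otherwise, by Fact 2, fitting a menu amounts to a list of \emph{requirements}
of the forms $x\sim_{L}y$ and $x\succ_{L}y$. If the required ties connect
more than $t$ alternatives, then $t$ of these ties connect $t+1$
alternatives, and their menus suffice.

Suppose they do not. Then some cycle of requirements
$x_{1}Lx_{2}L\cdots Lx_{k}Lx_{1}$ has a strict step. If none did, the
components formed by the required ties could be ordered in agreement with all
the strict requirements, and $\D_{Y}$ would not block $Y$. Take a shortest
such cycle. Its vertices are distinct. No requirement joins two
nonconsecutive vertices. A strict one would form a shorter cycle with one of
the two paths between them, and a tie would do so with whichever path has a
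strict step.

Suppose $k\geq s+4$. At least $2^{s}$ subsets of the cycle contain four fixed
vertices, so one of them, $S$, is observed. By Fact 2 some member of $S$ is
joined by requirements to all the others: take a rejected member if there is
one, and any member otherwise. It is thus joined to at least three vertices
of the cycle, a contradiction. Hence $k\leq s+3$, and one menu for each step
suffices.
\end{proof}

More can be said when $t=1$. Say that a set $K$ \emph{passes} $A$ if
$K\cap A$ is empty, or is $c(A)$ together with one member of $Z(A)$, or is a
singleton equal to $c(A)$. If $(K,L)$ fits $A$, then $K$ passes $A$.

\begin{lemma}\label{dense}
Let $t=1$ and $|Y|\geq s+5$. Suppose no nonempty $K\subseteq Y$ passes all of
$\D_{Y}$. Then some family of $O(\log(s+1))$ menus blocks $Y$.
\end{lemma}

\begin{proof}
Since $m<2^{|Y|}/32$, the set $Y$ can be partitioned into two observed menus.
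For each part $A$, apply Fact 1 to $Z(A)$ to get $S$. If $K$ passes $A$ and
$S$, then $K\cap A$ is $\varnothing$, or $c(A)$, or $c(A)\cup\{z\}$ where
either $z\in Z(A)\setminus S$ or $\{z\}=c(S)$. Hence at most $(s+3)^{2}$
subsets of $Y$ pass these four or fewer menus.

Say that a menu $T$ \emph{separates} $K$ and $K'$ if they cannot both pass
$T$, whatever $c(T)$ is. Let $K,K'\subseteq Y$ be distinct and nonempty, with
$\{|K|,|K'|\}\neq\{1,2\}$. I claim that a uniformly random $T\subseteq Y$
separates them with probability at least $1/16$.

First suppose $|K|=|K'|\leq 2$. Take $z\in K\setminus K'$ and
$z'\in K'\setminus K$. With probability at least $1/16$,
$T\cap(K\cup K')=\{z,z'\}$. Then $K$ requires $c(T)=\{z\}$ and $K'$ requires
$c(T)=\{z'\}$.

Otherwise I may assume $|K|\geq\max\{3,|K'|\}$. Take $z\in K\setminus K'$.
With probability at least $1/8$, $T$ contains two fixed members of
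$K\setminus\{z\}$ and one fixed member of $K'$. Then $K$ requires
$|c(T)|=|K\cap T|-1$, and $K'$ requires $|c(T)|=\max\{|K'\cap T|-1,1\}$.
Whether $z\in T$ affects the first number and not the second, so they differ
with conditional probability at least $1/2$. This proves the claim.

Each such pair is therefore separated by an \emph{observed} $T$ with
probability at least $1/32$. By averaging, some observed menu separates at
least $1/32$ of any given collection of such pairs. There are at most
$(s+3)^{4}$ pairs to consider, so $O(\log(s+1))$ menus separate them all. Any
two nonempty sets which pass all the menus selected so far have sizes $1$ and
$2$. So there are at most two such sets, and two more menus rule them out.
\end{proof}

\section{Characterization}

I begin with complete data.

\begin{theorem}\label{three}
A choice correspondence defined on all menus has a minimal compromise
representation if and only if every family of at most three menus is
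consistent with $t=1$. Moreover, $h_{1}(n,0)=3$ for all $n\geq 4$.
\end{theorem}

\begin{proof}
Necessity is clear, and the lower bound follows from Example \ref{four} and
Lemma \ref{pad}. For sufficiency, note that a pair $(R,L)$ with $L$ linear
defines a lexicographic order, which ranks by $R$ and breaks ties by $L$. In
any menu that the pair explains, the chosen alternatives precede the rejected
ones in this order.

Suppose every family of at most three menus is consistent. Then $c(A)\neq A$
whenever $|A|\geq 2$. For $x\neq y$, write $x\rhd y$ if $c(\{x,y\})=\{x\}$.
Considering three doubletons shows that $\rhd$ is a strict linear order.
Considering $A$ with a doubleton shows that $c(A)$ is an initial segment of
$A$ in $\rhd$.

Call a triple $T$ \emph{level} if $|c(T)|=2$. Under any pair which explains
$T$, it is level if and only if its members are $R$-indifferent. Write
$x\approx y$ if $x=y$ or some level triple contains both. If $x,y,z$ are
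distinct and $x\approx y\approx z$, the two level triples together with
$\{x,y,z\}$ show that $\{x,y,z\}$ is level. So $\approx$ is an equivalence
relation, and a triple is level exactly when it lies in one class.

The classes are intervals of $\rhd$. Indeed, let $x\rhd y\rhd z$, and let a
level triple $T$ contain $x$ and $z$. A pair which explains $\{x,y,z\}$,
$\{y,z\}$ and $T$ has $xRyRzRx$, so $\{x,y,z\}$ is level.

Let the first preference have these classes, ranked by $\rhd$, and let the
second be given by $\rhd$. Call the resulting correspondence $c^{*}$. Take a
menu $A$ with members $a_{1}\rhd\cdots\rhd a_{p}$, where $p\geq 2$. Both
$c(A)$ and $c^{*}(A)$ contain $a_{1}$ and omit $a_{p}$. For $1<k<p$, we have
$a_{k}\in c^{*}(A)$ if and only if $T=\{a_{1},a_{k},a_{k+1}\}$ is level.

If $T$ is level, a pair explaining $A$ and $T$ shortlists both $a_{k}$ and
$a_{k+1}$ in $A$. One of them is chosen, so $a_{k}\in c(A)$. Conversely, let
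$a_{k}\in c(A)$, and take a pair which explains $A$, $Z(A)$ and $T$. If
$a_{k+1}\in c(A)$, it is shortlisted in $A$. If not, it is the first member
of $Z(A)$ and is chosen from $Z(A)$. It is then $R$-at least as good as the
alternative vetoed in $A$, so again it is shortlisted in $A$. In both cases
$T$ is level. Hence $c=c^{*}$.
\end{proof}

I now turn to incomplete data. In an inconsistent data set, call a menu
\emph{essential} if the other observed menus are consistent. Every refutation
contains every essential menu. The next three examples have many essential
menus. In each of them, $X$ consists of the alternatives in the table.

\begin{example}\label{quad}
\upshape Let $t=1$ and $r\geq 2$. Take disjoint groups $G_{1},\dots,G_{r}$ of
$g\geq 1$ alternatives each, and further alternatives $o,o'$ and
$y_{i},y_{i}',p_{i},q_{i}$ for $1\leq i\leq r$.
\begin{equation*}
\begin{tabular}{lll}
$A$ & $c(A)$ & \\ \hline
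$\{o,o',p_{1},\dots,p_{r}\}$ & $\{o,o'\}$ & \\
$\{o,o',q_{1},\dots,q_{r}\}$ & $\{o,o'\}$ & \\
$\{y_{i},p_{i},q_{i}\}$ & $\{y_{i}\}$ & all $i$ \\
$\{y_{i},y_{i}'\}\cup G_{i}$ & $\{y_{i},y_{i}'\}$ & all $i$ \\
$\{o,z,z'\}$ & $\{o\}$ & all $z,z'$ in different groups
\end{tabular}
\end{equation*}
Suppose $(R,L)$ explains the data, and let $K=\max(X,R)$. By the fourth row,
$y_{i}$ and $y_{i}'$ are $R$-indifferent to a member of $G_{i}$. Every other
alternative lies in a menu from which $o$ is chosen. So $o\in K$. The first
two rows put some $p_{i}$ and some $q_{j}$ in $K$. By the third row,
$y_{i},y_{j}\in K$, and $i\neq j$ because only one alternative can be vetoed.
By the fourth row, $K$ contains some $z\in G_{i}$ and $z'\in G_{j}$. Both are
vetoed in $\{o,z,z'\}$, a contradiction.

Now delete one menu $\{o,z,z'\}$, with $z\in G_{i}$ and $z'\in G_{j}$. Let
the top class of $R$ be
\begin{equation*}
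\{o,o',p_{i},q_{j},y_{i},y_{i}',y_{j},y_{j}',z,z'\}.
\end{equation*}
Let the second class contain $y_{k}$, $y_{k}'$ and one member of $G_{k}$ for
each $k\neq i,j$. Put everything else in a last class. Let $L$ rank $o$ and
$o'$ first, then all the $y_{k}$ and $y_{k}'$, then the rest. This pair
explains every remaining menu. Hence there are at least $\binom{r}{2}g^{2}$
essential menus, on $rg+4r+2$ alternatives. $\blacktriangle$
\end{example}

\begin{example}\label{bounded}
\upshape Let $2\leq t<\infty$ and $k\geq 2$. Take a set $G$ with $|G|>t$, and
further alternatives $x_{i},y_{i}$ with indices modulo $k$.
\begin{equation*}
\begin{tabular}{lll}
$A$ & $c(A)$ & \\ \hline
$\{y_{i},x_{i+1}\}$ & $\{y_{i}\}$ & all $i$ \\
$\{x_{1}\}\cup G$ & $\{x_{1}\}$ & \\
$A_{i,S}=\{x_{i},y_{i}\}\cup(G\setminus S)$ & $\{x_{i},y_{i}\}$ &
all $i$, all $S\subseteq G$ with $|S|=t$
\end{tabular}
\end{equation*}
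Suppose $(R,L)$ explains the data, and let $K=\max(X,R)$. Since
$x_{i}Ry_{i}Rx_{i+1}$, all the $x_{i}$ and $y_{i}$ are $R$-indifferent. By
the second row they lie in $K$, and $K\cap G$ is tied. So $K\cap G$ lies in
some $S$ with $|S|=t$. The shortlist of $A_{i,S}$ is then $\{x_{i},y_{i}\}$.
Nothing is vetoed, so $x_{i}\sim_{L}y_{i}$ for every $i$. The first row gives
$y_{i}\succ_{L}x_{i+1}$ for every $i$, a contradiction.

Now delete one menu $A_{i,S}$. Let $R$ have two classes, with $G\setminus S$
the lower one. Let $L$ begin with
\begin{equation*}
y_{i}\succ_{L}x_{i+1}\sim_{L}y_{i+1}\succ_{L}\cdots\succ_{L}
x_{i-1}\sim_{L}y_{i-1}\succ_{L}x_{i},
\end{equation*}
followed by the tied set $S$ and then by $G\setminus S$ in any strict order.
The first two rows are explained. If $S'\neq S$, the set vetoed in $A_{j,S'}$
is the nonempty set $S\setminus S'$. If $j\neq i$, the shortlist of $A_{j,S}$
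is tied. Hence there are at least $k\binom{|G|}{t}$ essential menus, on
$2k+|G|$ alternatives. $\blacktriangle$
\end{example}

\begin{example}\label{expo}
\upshape Let $t=\infty$. Take alternatives $o,o'$ and $a_{i},b_{i},x_{i}$ for
$1\leq i\leq k$. A \emph{selection} is a set consisting of one member of each
pair $\{a_{i},b_{i}\}$.
\begin{equation*}
\begin{tabular}{lll}
$A$ & $c(A)$ & \\ \hline
$\{o,o'\}$ & $\{o\}$ & \\
$\{x_{i},a_{i}\}$ & $\{x_{i}\}$ & all $i$ \\
$\{o,x_{i},b_{i}\}$ and $\{o,a_{i},b_{i}\}$ & $\{o\}$ & all $i$ \\
$\{o,o'\}\cup T$ & $\{o,o'\}$ & all selections $T$
\end{tabular}
\end{equation*}
Suppose $(R,L)$ explains the data. Then $K=\max(X,R)$ contains $o$ and $o'$.
Comparing the first and last rows shows that every selection meets $K$. So
$a_{i},b_{i}\in K$ for some $i$. The second row gives $x_{i}\in K$ and
$x_{i}\succ_{L}a_{i}$. The third gives $x_{i}\sim_{L}b_{i}\sim_{L}a_{i}$, a
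contradiction.

Now delete the menu of one selection $T$, and let $T'$ be the opposite
selection. Let $R$ have two classes. The upper one consists of $o$, $o'$, the
members of $T'$, and those $x_{i}$ with $a_{i}\in T'$. Let $L$ have four
classes: first $o$, then $o'$, then all the $x_{i}$, then all the $a_{i}$ and
$b_{i}$. Every selection other than $T$ meets $T'$, and each menu in the
first three rows has a shortlist of two. So this pair explains every
remaining menu. Hence there are at least $2^{k}$ essential menus, on $3k+2$
alternatives. $\blacktriangle$
\end{example}

The next two lemmas will show that Examples \ref{bounded} and \ref{quad}
cannot be much improved.

\begin{lemma}\label{poly}
Let $t$ be finite, and let $V\subseteq X$ have $N$ members. Suppose no
candidate in $V$ fits all of $\F\subseteq\D$. Then the same is true of a
subfamily with at most
\begin{equation*}
3N^{2}+(t+1)N\sum_{i=0}^{t}\binom{N}{i}
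\end{equation*}
menus.
\end{lemma}

\begin{proof}
Take a minimal such subfamily. For each of its menus $A$, some candidate
$(K_{A},L_{A})$ in $V$ fits all its menus except $A$. By Fact 2, one of the
following occurs.

(a) There are $y\in A\cap K_{A}$ and $x\in c(A)\setminus K_{A}$.

(b) There are $x\in c(A)\cap K_{A}$ and $y\in Z(A)\cap K_{A}$ with $yL_{A}x$.

(c) There are $x,y\in Z(A)\cap K_{A}$ which $L_{A}$ does not tie.

(d) $A\cap K_{A}=c(A)$, and there are $x,y\in c(A)$ which $L_{A}$ does not
tie.

\noindent Label $A$ with one such case and one such pair $(x_{A},y_{A})$. In
case (a), regard all $x_{A}\notin V$ as a single symbol. If $B\neq A$ had the
same label as $A$ in case (a), (b) or (c), then $(K_{A},L_{A})$ would not fit
$B$. Each of these cases has at most $N^{2}$ labels, so together they account
for at most $3N^{2}$ menus.

Fix $x\in V$, and consider the menus in case (d) with $x_{A}=x$. Identify the
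members of $V$ with distinct real numbers. On the candidates in $V$ with
$x\in K$, define
\begin{equation*}
f_{A}(K,L)=\prod_{j=1}^{t}\bigl(|K\cap Z(A)|-j\bigr)
\prod_{w\in K:\,w\sim_{L}x}(y_{A}-w).
\end{equation*}
By (d), $f_{A}(K_{A},L_{A})\neq 0$. If $(K,L)$ fits $A$, then $f_{A}(K,L)=0$.
Indeed, in case (i) of Fact 2 the first product vanishes, and in case (ii)
the second does. Thus $f_{A}(K_{B},L_{B})=0$ for $B\neq A$, and the functions
$f_{A}$ are linearly independent.

The first product is a linear combination of the indicators of the events
$T\subseteq K$, for $T\subseteq V$ with $|T|\leq t$. The second is a linear
combination of $e_{0},\dots,e_{t}$, where $e_{j}(K,L)$ is the coefficient of
$\lambda^{j}$ in $\prod_{w\sim_{L}x}(\lambda-w)$. Neither list of functions
depends on $A$. So the $f_{A}$ lie in a space of dimension at most
$(t+1)\sum_{i\leq t}\binom{N}{i}$. Summing over $x$ gives the bound.
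\end{proof}

For $t=1$ I need a finer count. Consider three kinds of constraint on a
subset $K$ of an $N$-element set. An \emph{implication} $z\Rightarrow x$ says
that $x\in K$ if $z\in K$. An \emph{exclusion} $z\perp x$ says that $z$ and
$x$ are not both in $K$. In both, $z\neq x$. An \emph{equation} says that
$|K\cap\{x\}|=|K\cap Z|$, for some $x$ and some set $Z$ with $x\notin Z$.

\begin{lemma}\label{system}
Let $\Sigma$ be a set of such constraints whose implications form no directed
cycle. Suppose $\Sigma$ has no nonempty solution, but every proper subset of
$\Sigma$ has one. If $N$ is large enough, then
\begin{equation*}
|\Sigma|\leq\frac{N^{2}}{2}-\frac{N^{3/2}}{40}+2N.
\end{equation*}
\end{lemma}

\begin{proof}
Each constraint has a \emph{witness}, a nonempty set which violates it and no
other. So no constraint follows from the others. In particular the equations,
which are linear and homogeneous in the indicator vector of $K$, are linearly
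independent. There are at most $N$ of them. Call $z$ a \emph{premise} of
$z\Rightarrow x$, and call both $z$ and $x$ premises of $z\perp x$. A witness
contains the premises of its constraint. Hence:
\begin{quote}
($*$) If some constraints of $\Sigma$ force $z\notin K$, then every
constraint of $\Sigma$ with premise $z$ is among them.
\end{quote}

Form a graph by joining the pairs which carry an implication or an exclusion.
A pair with two constraints carries $z\Rightarrow x$ and $z\perp x$, which
force $z\notin K$. By ($*$), there is at most one such pair for each $z$.
Thus $|\Sigma|\leq\binom{N}{2}-U+2N$, where $U$ is the number of nonadjacent
pairs. I will assume $U\leq N^{3/2}/40$ and reach a contradiction.\medskip

\emph{Step 1: two kinds of set span few edges.} Call a set \emph{thin} if
each of its subsets $T$ spans at most $2|T|$ edges.

The set $\{x\}\cup Z$ of an equation is thin. An exclusion inside $Z$ would
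follow from the equation. An implication $z\Rightarrow z'$ inside $Z$, with
the equation, forces $z\notin K$, so by ($*$) there is at most one for each
$z$. Finally, $x$ contributes at most $|T|$ edges.

The set $O(z)=\{x:(z\Rightarrow x)\in\Sigma\}$ is also thin. An implication
$x\Rightarrow x'$ inside it would make $z\Rightarrow x'$ redundant. An
exclusion $x\perp x'$ inside it gives $O(z)=\{x,x'\}$, by ($*$).\medskip

\emph{Step 2: choosing a vertex.} The implications form no triangle, since a
triangle is either a directed cycle or contains a redundant implication. By
Mantel's theorem, a triangle-free graph on $N$ vertices has at most $N^{2}/4$
edges. Hence at least $N^{2}/4-o(N^{2})$ edges carry only an exclusion. At
least $N/4$ vertices meet $N/5$ or more of these edges, for otherwise the
degrees would sum to at most $N^{2}/4+N^{2}/5$. One of these vertices, $u$,
has at most $8U/N\leq\sqrt{N}/5$ nonneighbors.

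Let $W$ be the set of vertices joined to $u$ by an exclusion only, so that
$|W|\geq N/5$. Let $J=\{z:(z\Rightarrow u)\in\Sigma\}$, which is disjoint
from $W$. Take $z\in J$ and $w\in W$. The exclusion $z\perp w$ would follow
from $z\Rightarrow u$ and $u\perp w$. Together with these two constraints,
$z\Rightarrow w$ forces $z\notin K$, and $w\Rightarrow z$ forces $w\notin K$.
By ($*$), at most $|J|+|W|\leq N$ edges join $J$ to $W$. Therefore
$|J||W|\leq U+N$, and $|J|\leq\sqrt{N}/8+5$. Let $B$ consist of $J$ and the
nonneighbors of $u$. For large $N$, we have $|B|+1\leq\sqrt{N}/3$.\medskip

\emph{Step 3: few thin sets cover $W$.} For $w\in W$, let $K_{w}$ be a
witness of $u\perp w$. It contains $u$, $w$ and $O(u)$, and no other member
of $W$. So it is a disjoint union
\begin{equation}\label{witness}
K_{w}=\{w\}\cup\bigl(\{u\}\cup O(u)\bigr)\cup B_{w},\qquad B_{w}\subseteq B.
\end{equation}
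The set $K_{w}\setminus\{w\}$ is nonempty and satisfies every exclusion. It
must therefore violate an implication $z\Rightarrow w$ with $z\in K_{w}$, or
an equation in which $w$ occurs.

In the first case $z\in B$. Otherwise $K_{w'}$, for any other $w'\in W$,
would contain $z$ and not $w$. So the $|B|$ thin sets $O(z)$, $z\in B$, cover
all such $w$.

For the second case, form the coefficient matrix of the equations, with a
column $M_{y}$ for each vertex $y$. Since $K_{w}$ satisfies all equations,
(\ref{witness}) gives
\begin{equation*}
M_{w}=-\sum_{y\in\{u\}\cup O(u)}M_{y}-\sum_{y\in B_{w}}M_{y}.
\end{equation*}
The submatrix with columns in $W$ thus has rank at most $|B|+1$. Choose a
basis among its rows. Every nonzero column of the submatrix is nonzero in one
of these rows. So at most $|B|+1$ equations cover all $w$ in the second case.
\medskip

It follows that $W$ can be partitioned into at most $2\sqrt{N}/3$ thin sets
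$W_{i}$. By the Cauchy--Schwarz inequality,
\begin{equation*}
U\geq\sum_{i}\left(\binom{|W_{i}|}{2}-2|W_{i}|\right)
\geq\frac{3|W|^{2}}{4\sqrt{N}}-\frac{5N}{2}
\geq\frac{3N^{3/2}}{100}-\frac{5N}{2}.
\end{equation*}
For large $N$ this exceeds $N^{3/2}/40$, a contradiction.
\end{proof}

The main result now follows.

\begin{theorem}\label{main}
Let $\ell=\min\{n,\lfloor\log_{2}(m+1)\rfloor\}$. The following hold for all
sufficiently large $\ell$, with positive constants which depend only on $t$.

(a) $h_{1}(n,m)=\ell^{2}/2-\Theta(\ell^{3/2})$.

(b) For each fixed finite $t\geq 2$, $h_{t}(n,m)=\Theta(\ell^{t+1})$.

(c) $2^{\lfloor(\ell-2)/3\rfloor}\leq h_{\infty}(n,m)\leq O(\ell\,4^{\ell})$.
\end{theorem}

\begin{proof}
I start with the lower bounds. A data set on at most $\ell$ alternatives has
at most $2^{\ell}-1\leq m$ missing menus. If it is inconsistent, Lemma
\ref{pad} shows that $h_{t}(n,m)$ is at least its number of essential menus.
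For (a), use Example \ref{quad} with $r=\lfloor\sqrt{\ell}\rfloor$ and
$g=\lfloor(\ell-2)/r\rfloor-4$. Then $rg=\ell-O(\sqrt{\ell})$ and
\begin{equation*}
\binom{r}{2}g^{2}=\frac{1}{2}\left(1-\frac{1}{r}\right)(rg)^{2}
=\frac{\ell^{2}}{2}-O(\ell^{3/2}).
\end{equation*}
For (b), use Example \ref{bounded} with $k=\lfloor\ell/4\rfloor$ and
$|G|=\lfloor\ell/2\rfloor$. For (c), use Example \ref{expo} with
$k=\lfloor(\ell-2)/3\rfloor$.

For the upper bounds I may assume $m\leq 2^{n}-1$, so that $s=\ell+1$. Take
an inconsistent data set with at most $m$ missing menus. By Lemma \ref{top},
$\D_{Y}$ blocks some set $Y$, and any subfamily which blocks $Y$ is a
refutation.

To prove (c), take the menus of Lemma \ref{two}. They leave at most
$3\cdot 4^{s}$ possible sets $K$. By Lemma \ref{kill}, each is ruled out by
at most $s+3$ further menus.

To prove (b), take the menus and the sets $C$ and $F$ of Lemma \ref{two},
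with $|F|\leq 2s+t$. A candidate in $Y$ which fits these menus has either
$K\subseteq F$ or $C\subseteq K\subseteq C\cup F$. If $|C|<t(s+t+1)$, apply
Lemma \ref{poly} to $\D_{Y}$ and $V=C\cup F$. It rules out all these
candidates with $O(s^{t+1})$ menus.

Suppose instead that $|C|\geq t(s+t+1)$. Lemma \ref{poly} with $V=F$ rules
out the candidates with $K\subseteq F$. I will show that $O(s)$ menus
determine $K$ among the others. Take $t$ disjoint blocks in $C$, each of size
$s+t+1$, and fix $w\in F$. Each block has at least $2^{s}$ subsets $D$ with
$|D|>t$, and the pairs of menus $\{D,D\cup\{w\}\}$ are disjoint from one
another. So the $i$th block has such a subset $D_{i}$ for which both $D_{i}$
and $D_{i}\cup\{w\}$ are observed. For a candidate with $C\subseteq K$ which
fits these $2t$ menus,
\begin{equation*}
w\in K\quad\Longleftrightarrow\quad
c(D_{i}\cup\{w\})\neq c(D_{i})\text{ for some }i.
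\end{equation*}
Indeed, if $w\notin K$, both choices equal $v_{L}(D_{i})$. If $w\in K$, it is
tied with at most $t-1$ other alternatives, so for some $i$ it is tied with
no member of $D_{i}$. If $w$ is above some member of $D_{i}$, it is chosen
from $D_{i}\cup\{w\}$. If it is below them all, then
$c(D_{i}\cup\{w\})=D_{i}$, while $c(D_{i})\neq D_{i}$ because $|D_{i}|>t$.
Thus $2t|F|$ menus leave at most one set $K$, and Lemma \ref{kill} rules it
out.

To prove (a), write $x\rightarrow z$ if $x\in c(A)$ and $z\in Z(A)$ for some
observed $A$. Suppose first that $\rightarrow$ has a cycle, and take a
shortest one. One menu for each of its steps gives a refutation, because
every step would have to agree with the lexicographic order of $R$ and $L$.
If the cycle has at most $s+2$ steps, I am done. Otherwise some set $S$ of at
least three of its vertices is observed. If $c(S)\neq S$, this menu gives two
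arrows with a common head or a common tail. One of them is not a step of the
cycle and yields a shorter cycle, which is impossible. So $c(S)=S$, and $S$
alone is a refutation.

Now suppose $\rightarrow$ is acyclic, and extend it to a linear order $L$. A
nonempty set $K$ passes an observed menu if and only if $K$, ordered by $L$,
fits it. Hence no nonempty $K\subseteq Y$ passes all of $\D_{Y}$. If
$|Y|\geq s+5$, Lemma \ref{dense} gives a refutation with $O(\log\ell)$ menus.

It remains to treat $|Y|\leq s+4=\ell+5$. If $c(A)=\{x\}$, passing $A$ means
satisfying $z\Rightarrow x$ for all $z\in Z(A)$, and $z\perp z'$ for all
distinct $z,z'\in Z(A)$. If $|c(A)|\geq 2$, it means satisfying
$|K\cap\{x\}|=|K\cap Z(A)|$ for all $x\in c(A)$. The constraints which come
from $\D_{Y}$ have no nonempty solution in $Y$, and their implications are
acyclic. Take a minimal subset $\Sigma$ of them with no nonempty solution.
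For each constraint in $\Sigma$, select one menu which imposes it. These
menus block $Y$. If $|Y|$ is below the threshold of Lemma \ref{system}, their
number is bounded by a constant. Otherwise it is at most
\begin{equation*}
\frac{(\ell+5)^{2}}{2}-\frac{(\ell+5)^{3/2}}{40}+2(\ell+5)
=\frac{\ell^{2}}{2}-\frac{\ell^{3/2}}{40}+O(\ell),
\end{equation*}
since the bound in that lemma increases with $N$.
\end{proof}

\section{Conclusion}

Minimal compromise can be characterized on complete data by conditions on
three menus and, with four or more alternatives, by nothing shorter. With up
to $m$ menus missing, the best possible conditions compare about $\ell^{2}/2$
menus. Each unit increase in the permitted size of ties in the second
preference raises the exponent by one. With unrestricted ties, no
characterization on arbitrary domains has conditions of subexponential
length.

I have not determined the constant in the second term of Theorem
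\ref{main}(a), the leading constant in (b), or the rate of exponential growth
in (c). On arbitrary domains, Example \ref{expo} and the total number of
menus place that rate between $2^{1/3}$ and $2$.

\end{document}
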